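# Sparse Variance-Reduced Proximal Splitting: the O(1/t) Rate, Acceleration and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced three operator splitting minimizes an average of $n$ smooth convex functions plus two nonsmooth convex terms. Its sparse variant updates only the blocks on which the sampled function depends. On general convex problems this variant had only an $O(1/\sqrt t)$ guarantee, for a fixed-point residual, and Pedregosa, Fatras and Casotto conjectured the rate $O(1/t)$. We prove that rate, in saddle point gap and in objective value, with their iteration and step size.

We then give an accelerated method with equally sparse steps that reaches accuracy $\varepsilon$ in $O(n\log\log n+R\sqrt{nL/\varepsilon}+R\beta/\varepsilon)$ steps. Here $L$ is the smoothness constant, $R$ bounds the distance to a solution, and $\beta$ combines the Lipschitz constants of the penalty with the frequencies of the blocks. The last two terms are optimal among randomized sparse methods, for every sparsity pattern. In the linearly convergent regime we lower the dependence on the inverse block frequency from cubic to linear, which is also optimal.

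## 1 Introduction

Variance-reduced methods such as SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) minimize a finite sum with a constant step size while sampling one term at a time. On sparse data they are fastest when each step changes only the few coordinates that the sampled term involves.

Structured penalties, such as the overlapping group lasso or total variation, make this harder because their proximal operators couple all coordinates. Pedregosa, Fatras and Casotto (2019), henceforth PFC, addressed this by combining variance reduction with the three operator splitting of Davis and Yin (2017). Their method, VR-TOS, has a dense and a sparse variant.

The sparse variant is the one used in their experiments, but its theory is much weaker. The $O(1/t)$ rate of PFC's Theorem 1 covers only the dense variant. For the sparse one they bound a residual by $O(1/\sqrt t)$, and their linear rate deteriorates with the cube of the inverse frequency of the rarest block. Acceleration is also missing: the accelerated sparse method of Zhou, So and Cheng (2021) admits no proximal term, which its authors list as a limitation. This raises the question of how fast a splitting method with sparse updates can be.

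Our **main contribution** is to answer this question for convex problems with a Lipschitz block penalty, up to an additive $O(n\log\log n)$ steps. We also prove the conjecture of PFC and improve their linear rate.

- *Methods.* §2 recalls Sparse VR-TOS and introduces an accelerated variant.
- *Analysis.* §4 gives new rates for Sparse VR-TOS (Theorems 1 and 2), rates for the accelerated method (Theorems 3 and 4) and lower bounds (Theorem 5).
- *Proofs.* These are in Appendices A–C.

### 1.1 Definitions and notation

For a positive definite matrix $Q$, let $\|x\|_Q^2=\langle x,Qx\rangle$ and
$$\operatorname{prox}^{Q}_{\gamma\varphi}(y)=\arg\min_x\Big\{\varphi(x)+\tfrac1{2\gamma}\|x-y\|_Q^2\Big\}.$$
The superscript is omitted when $Q=I$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The full expectation is $\mathbb E$, and $\mathbf E$ is the expectation over the current step given the past.

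## 2 Methods

We study the problem of PFC,
$$\min_{x\in\mathbb R^p}\ \mathcal P(x)=f(x)+g(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n\psi_i+\omega .\tag{OPT}$$
The coordinates are partitioned into blocks $B$, and $g(x)=\sum_Bg_B(x_B)$, $\omega(x)=\sum_B\omega_B(x_B)$. The function $h$ need not be separable.

The *sparsity pattern* consists of nonempty sets of blocks $T_1,\dots,T_n$ such that $\psi_i$ depends only on the blocks in $T_i$, and every block lies in some $T_i$. Let $P_i$ be the coordinate projection onto $T_i$, and set
$$d_B=\frac{n}{\#\{i:B\in T_i\}},\qquad d=\max_Bd_B\le n .$$
Let $D$ be the diagonal matrix equal to $d_B$ on block $B$, so that $\frac1n\sum_iP_i=D^{-1}$. The functions
$$f_i(x)=\psi_i(x)+\sum_{B\in T_i}d_B\,\omega_B(x_B)$$
depend only on $T_i$ and average to $f$. The dense case is $P_i=D=I$.

### 2.1 Sparse VR-TOS

**Algorithm 1 (PFC).** Input: $y_0$, $\gamma>0$, and memory terms $\alpha_{i,0}=P_i\alpha_{i,0}$. Write $\bar\alpha_t=\frac1n\sum_j\alpha_{j,t}$. For $t=0,1,\dots$:

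1. Set $z_t=\operatorname{prox}^{D^{-1}}_{\gamma h}(y_t)$ and draw $i$ uniformly.
2. Set $v=\nabla f_i(z_t)-\alpha_{i,t}+P_iD\bar\alpha_t$.
3. Set $y_{t+1}=y_t+P_i\big(\operatorname{prox}^{D^{-1}}_{\gamma g}(2z_t-y_t-\gamma v)-z_t\big)$.
4. Set $\alpha_{j,t+1}=\nabla\psi_j(z_t)$ for $j$ in a random set, and keep the other memory terms.

Given the past, each index belongs to the set in step 4 with probability $q/n$. This is the $q$-memorization of Hofmann et al. (2015), which includes SAGA-like and SVRG-like updates.

### 2.2 Accelerated Sparse VR-TOS

The accelerated method is a sequence of calls to the following routine. The parameters are specified in Theorems 3 and 4.

**Algorithm 2: $\mathrm{Stage}(y,w,\gamma,S)$.** Set $\lambda=2L\gamma$, with $L$ as in Assumption 1 below, and $w_0=w$. For $s=1,\dots,S$:

1. Compute $b=\nabla f(w_{s-1})$.
2. Repeat the following step $n$ times, each time with a fresh uniform index $i$:
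$$\begin{aligned}
z&=\operatorname{prox}^{D^{-1}}_{\gamma h}(y-\gamma Db),\qquad \tilde z=\frac{z+\lambda w_{s-1}}{1+\lambda},\\
v&=\nabla f_i(\tilde z)-\nabla f_i(w_{s-1}),\\
y&\leftarrow y+P_i\big(\operatorname{prox}^{D^{-1}}_{\gamma g}(2z-y-\gamma v)-z\big).
\end{aligned}$$
3. Let $\bar z_s$ be the mean of these $n$ points $z$, and set $w_s=(\bar z_s+\lambda w_{s-1})/(1+\lambda)$.

Return $w^+=\big(\lambda w+\sum_{s=1}^S\bar z_s\big)/(\lambda+S)$.

The full gradient $b$ enters through the proximal step of $h$. What remains for the step of $g$ is a sparse gradient difference, which the momentum can absorb whatever the sparsity pattern.

### 2.3 Cost, and more than two nonsmooth terms

A step of either algorithm uses $z$ only on $T_i$ and evaluates the proximal operator of $g_B$ only for $B\in T_i$. The dense operations of Algorithm 2 occur once per $n$ steps and cost one pass over the data.

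Suppose $h$ is separable over some partition of its own. Then a step changes $z$ only on the parts that meet $T_i$, and running sums of $z$ can be maintained with time stamps at no additional order of cost.

This includes the reformulation by which PFC treat a sum of penalties. Each penalty acts on its own copy of the variable, $g$ is their sum, and $h$ is the indicator that the copies agree. For the overlapping group lasso or total variation, $g$ is then Lipschitz and $h$ is not.

## 3 Related work

**Sparse variance reduction.** Reweighting by $D$ comes from Mania et al. (2017) and Leblond et al. (2017). Pedregosa et al. (2017) extended it to one block-separable penalty. These analyses assume strong convexity and are not accelerated.

Zhou, So and Cheng (2021) accelerated the smooth case by subtracting a multiple of $D\nabla f(w)$ from the query point, and restarted from averages. For $g=h=0$ the inner step of Algorithm 2 is theirs, up to the choice of parameters. Placing their correction inside the proximal step of $h$ is what lets us add two nonsmooth terms.

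**Accelerated variance reduction.** Cancelling the variance against momentum towards a snapshot is due to Allen-Zhu (2017). We use the two-point form of Zhou, Shang and Cheng (2018). Song et al. (2020) obtained $O(n\log\log n+R\sqrt{nL/\varepsilon})$ with one proximal term and dense steps, and we borrow their doubly exponential warm-up.

**Splitting methods.** Mishchenko and Richtárik (2019) and Salim et al. (2022) combine variance reduction with several nonsmooth terms, with $O(1/t)$ rates on convex problems. Condat and Richtárik (2023) randomize the proximal steps. Accelerated splittings include Chen et al. (2014), Fang et al. (2017) and Condat et al. (2026). These methods update the whole primal vector at every step.

**Primal-dual coordinate methods.** Fercoq and Bianchi (2019) and Alacaoglu et al. (2020) make sparse primal-dual updates using exact partial derivatives of the smooth term, and the latter obtain an ergodic $O(1/t)$ rate. We take from this literature the idea of comparing a random update with a virtual full update, the difference being a martingale increment.

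**Lower bounds.** Our instances use the chain of Nesterov (2004), split into odd and even links as in Arjevani and Shamir (2015), and hidden in random directions as in Woodworth and Srebro (2016). The term $R\sqrt{nL/\varepsilon}$ is due to Woodworth and Srebro. The new part is the dependence on the sparsity pattern.

## 4 Analysis

**Assumption 1: Regularity.** Each $\psi_i$ is convex and $L_\psi$-smooth, $\omega$ is convex and $L_\omega$-smooth, and $g,h$ are proper, closed and convex. Thus each $f_i$ is $L$-smooth with $L=L_\psi+dL_\omega>0$.

**Assumption 2: Solutions.** There are $x^\star$, $s^\star\in\partial g(x^\star)$ and $u^\star\in\partial h(x^\star)$ with $\nabla f(x^\star)+s^\star+u^\star=0$. This holds at any minimizer under PFC's qualification condition. We write $\mathcal P^\star=\mathcal P(x^\star)$.

We call $g$ *block Lipschitz* if each $g_B$ is $\beta_B$-Lipschitz. In that case we set
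$$\beta=\Big(\sum_Bd_B^2\beta_B^2\Big)^{1/2},\qquad\text{so that}\qquad|g(x)-g(x')|\le\beta\|D^{-1}(x-x')\|.\tag{1}$$

For Algorithm 1 let $u_t=D^{-1}(y_t-z_t)/\gamma$, $y^\star=x^\star+\gamma Du^\star$ and
$$V_t=\|y_t-y^\star\|^2+\frac{3\gamma^2}{q}\sum_{i=1}^n\|\alpha_{i,t}-\nabla\psi_i(x^\star)\|^2 .$$
The Lagrangian is $\mathcal L(x,u)=f(x)+g(x)+\langle x,u\rangle-h^*(u)$, where $h^*$ is the conjugate of $h$.

**Sublinear convergence.** For $n=1$ and $f=0$, Algorithm 1 is the Douglas–Rachford method, for which the exponent $1/2$ of the residual is sharp (Davis and Yin, 2016). We therefore read PFC's conjecture in the criteria of their dense theorem, the saddle point gap and the objective. These are parts (b) and (c) below. Part (a) covers the reformulation of §2.3.

**Theorem 1.** *Run Algorithm 1 with $\gamma\le1/(3L)$. Let $\bar z_t,\bar u_t$ be the means of $z_k,u_k$ over $0\le k<t$. For $t\ge d$ define*
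$$x_t^{\rm out}=\operatorname{prox}_{\eta g}\big(\bar z_t-\eta\nabla f(\bar z_t)\big),\qquad\eta=\gamma d/t .$$

*(a) If $g$ is block Lipschitz, then*
$$\mathbb E\Big[\sup_{t\ge1}\ t\,\big(\mathcal P(\bar z_t)-\mathcal P^\star\big)\Big]\le\frac{6V_0}{\gamma}+15\beta\sqrt{V_0}.$$

*(b) For arbitrary $g,h$, all $t\ge d$ and all $(x,u)\in\operatorname{dom}g\times\operatorname{dom}h^*$,*
$$\mathbb E\big[\mathcal L(x_t^{\rm out},u)-\mathcal L(x,\bar u_t)\big]\le\frac{\|y_0-x-\gamma Du\|^2+d\,(18V_0+\gamma^2\|u\|^2)}{2\gamma t}.$$

*(c) If $h$ is $\beta_h$-Lipschitz, then for all $t\ge d$,*
$$\mathbb E\,\mathcal P(x_t^{\rm out})-\mathcal P^\star\le\frac dt\Big(\frac{16V_0}{\gamma}+3\gamma\beta_h^2\Big).$$

The supremum in (a) is inside the expectation, so the $O(1/t)$ rate also holds almost surely. The point $x_t^{\rm out}$ is computed once, at termination.

**Linear convergence.** The next result needs strong convexity of $f$ only, not of its individual terms.

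**Theorem 2.** *Let $f$ be $\mu$-strongly convex and $h$ be $L_h$-smooth. For $\gamma\le1/(3L)$, Algorithm 1 satisfies*
$$\mathbb E\|z_t-x^\star\|^2\le d\Big(1-\frac1\tau\Big)^tV_0,\qquad\tau=\max\Big\{\frac{6n}q,\ \frac6{\gamma\mu}+\frac{\gamma d^2L_h}2\Big\}.$$

**Accelerated convergence.** The following is our main upper bound. When $\beta=0$, read $R/\beta$ as $+\infty$.

**Theorem 3.** *Let $g$ be block Lipschitz, and let $R>0$ satisfy $\|x_0-x^\star\|\le R$. Put $J=\lceil\log_2\log_2(n+1)\rceil$, $c_0=1$ and*
$$(c_j,S_j)=\big(\tfrac14n^{-2^{-j}},\,1\big)\quad(1\le j\le J),\qquad(c_{J+r},S_{J+r})=(2^{r-3},\,2^{r+1})\quad(r\ge1).$$
*With $\gamma_j=\min\{c_j/L,\ R/\beta\}$, define*
$$w^0=\operatorname{prox}^{D^{-1}}_{\gamma_0h}\big(x_0-\gamma_0D\nabla f(x_0)\big),\qquad w^j=\mathrm{Stage}(x_0,w^{j-1},\gamma_j,S_j).$$
*Then for every $r\ge0$, the point $w^{J+r}$ is obtained in fewer than $n(J+2^{r+2})$ steps, and*
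$$\mathbb E\,\mathcal P(w^{J+r})-\mathcal P^\star\le\frac{48}{n}\Big(\frac{LR^2}{4^r}+\frac{R\beta}{2^r}\Big).$$
*In particular, expected accuracy $\varepsilon$ is reached in*
$$O\Big(n\log\log(n+3)+R\sqrt{\frac{nL}{\varepsilon}}+\frac{R\beta}{\varepsilon}\Big)\ \text{ steps}.$$

**Theorem 4.** *Given $\mu>0$ and numbers $K_j$, let $\gamma_j=(\mu K_j)^{-1/2}$, $S_j=\big\lceil\frac{12}{n}\sqrt{K_j/\mu}\,\big\rceil$ and $w^j=\mathrm{Stage}(y^j,w^{j-1},\gamma_j,S_j)$.*

*(a) Let $g$ be block Lipschitz, $\mathcal P$ be $\mu$-strongly convex and $\mathcal P(w^0)-\mathcal P^\star\le\varepsilon_0$. Take $y^j=w^{j-1}$ and $K_j=nL+2^{j-1}\beta^2/\varepsilon_0$. Then $\mathbb E\,\mathcal P(w^j)-\mathcal P^\star\le2^{-j}\varepsilon_0$. Accuracy $\varepsilon\le\varepsilon_0/2$ is reached in*
$$O\Big(\big(n+\sqrt{nL/\mu}\big)\log\frac{\varepsilon_0}\varepsilon+\frac{\beta}{\sqrt{\mu\varepsilon}}\Big)\ \text{ steps}.$$

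*(b) Let $g$ be arbitrary, $h$ be $L_h$-smooth and $f+h$ be $\mu$-strongly convex. Take $y^j=w^{j-1}+\gamma_jD\nabla(f+h)(w^{j-1})$ and $K_j=nL+d^2L_h$. Then each stage has $O\big(n+\sqrt{nL/\mu}+d\sqrt{L_h/\mu}\big)$ steps, and*
$$\mathbb E\|w^j-x^\star\|^2\le2^{-j}\,\frac{L+L_h}{\mu}\,\|w^0-x^\star\|^2 .$$

**Lower bounds.** Fix $n$ and the sets $T_i$, leaving the dimensions of the blocks free. A *sparse method with budget $t$* is any adaptive randomized algorithm that, on every instance, makes in expectation at most

- $t$ evaluations of pairs $(f_i,\nabla f_i)$;
- $t$ calls to $h$, each returning a proximal point with arbitrary blockwise step sizes or, if $h$ is smooth, a gradient;
- $t/d_B$ calls to the proximal operator of $g_B$, with arbitrary step sizes, for each block $B$.

Query points and the output are unrestricted. A run of $t\ge n$ steps of any of the methods above has budget $O(t)$.

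**Theorem 5.** *There is a universal constant $c>0$ such that the following holds for every sparsity pattern, every $t\ge n$, and every sparse method with budget $t$ and output $x^{\rm out}$.*

*(a) For all $L,R>0$ and $\beta_B\ge0$, some instance with these constants and $\|x^\star\|\le R$ has*
$$\mathbb E\,\mathcal P(x^{\rm out})-\mathcal P^\star\ge c\Big(\frac{nLR^2}{t^2}+\frac{R\beta}{t}\Big).$$

*(b) For all $\mu>0$ and $\beta_B\ge0$, some instance with $\beta_B$-Lipschitz $g_B$ and $\mu$-strongly convex $\mathcal P$ has*
$$\mathbb E\,\mathcal P(x^{\rm out})-\mathcal P^\star\ge\frac{c\beta^2}{\mu t^2}.$$

*(c) For all $L_h\ge2\mu>0$, some instance with $h$ both $L_h$-smooth and $\mu$-strongly convex has $x^\star\neq0$ and*
$$\mathbb E\|x^{\rm out}-x^\star\|^2\ge c\exp\Big(-\frac{t}{cd}\sqrt{\frac\mu{L_h}}\Big)\|x^\star\|^2 .$$

*The instances in (b) and (c) have $f=0$.*

### 4.1 Discussion

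**Comparison of rates.** The table lists numbers of steps up to constants, with $\kappa=L/\mu$. The last column is to be multiplied by $\log(1/\varepsilon)$. The rows for Algorithm 1 use $\gamma=1/(3L)$.

| Sparse method | Convex | Strongly convex, $h$ smooth |
|---|---|---|
| Algorithm 1, analysis of PFC | $1/\varepsilon^2$ (residual only) | $n/q+d^3(1+L_h/L)^2\kappa$ |
| Algorithm 1, Theorems 1–2 | $1/\varepsilon$ (gap and objective) | $n/q+\kappa+d^2L_h/L$ |
| Algorithm 2, Theorems 3–4 | $n\log\log n+R\sqrt{nL/\varepsilon}+R\beta/\varepsilon$ | $n+\sqrt{n\kappa}+d\sqrt{L_h/\mu}$ |
| Lower bound for $t\ge n$, Theorem 5 | $R\sqrt{nL/\varepsilon}+R\beta/\varepsilon$ | $d\sqrt{L_h/\mu}$ |

For a given $L$, each bound in Theorems 3 and 4 has one term that depends on the sparsity pattern, and Theorem 5 matches that term. The remaining term in Theorem 4 is the usual accelerated rate for smooth finite sums (Lan and Zhou, 2018).

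**Tuning.** The schedule of Theorem 3 uses $R$ and $\beta$ only through the cap $R/\beta$ on the step size. Both may be replaced by upper bounds. Any positive finite cap therefore gives the same rate, with other constants.

**Penalties that are not Lipschitz.** For arbitrary $g$ and any $\beta>\|Ds^\star\|$, let
$$\tilde g(w)=\inf_x\big\{g(x)+\beta\|D^{-1}(x-w)\|\big\}.$$
This is a finite convex minorant of $g$ that satisfies the inequality in (1), and $f+\tilde g+h$ has minimum $\mathcal P^\star$. We prove the bound of Theorem 3 for $\mathbb E(f+\tilde g+h)(w^{J+r})-\mathcal P^\star$, with the algorithm still using $g$. When $g$ is an indicator, this criterion is the objective error plus an exact penalty for infeasibility.

**Limitations.** Theorem 5 needs blocks of large dimension, and it does not address the additive term $n\log\log n$. Theorem 4 requires knowledge of $\mu$. We report no experiments.

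## 5 Future work

Algorithm 2 relies on snapshots, and a version with SAGA-like memory would avoid its periodic full passes. Its steps are local, so an asynchronous analysis is a natural next question. It would also be useful to obtain Theorem 4 without knowing $\mu$.

## References

- Alacaoglu, A., Fercoq, O., Cevher, V. (2020). Random extrapolation for primal-dual coordinate descent. *ICML*.
- Allen-Zhu, Z. (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Beck, A., Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Chen, Y., Lan, G., Ouyang, Y. (2014). Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*
- Condat, L., Richtárik, P. (2023). RandProx: primal-dual optimization algorithms with randomized proximal updates. *ICLR*.
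- Condat, L., Sadiev, A., Richtárik, P. (2026). A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
- Davis, D., Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*.
- Davis, D., Yin, W. (2017). A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*
- Defazio, A., Bach, F., Lacoste-Julien, S. (2014). SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
- Fang, C., Cheng, F., Lin, Z. (2017). Faster and non-ergodic O(1/K) stochastic alternating direction method of multipliers. *NeurIPS*.
- Fercoq, O., Bianchi, P. (2019). A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions. *SIAM J. Optim.*
- Hofmann, T., Lucchi, A., Lacoste-Julien, S., McWilliams, B. (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS*.
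- Johnson, R., Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Lan, G., Zhou, Y. (2018). An optimal randomized incremental gradient method. *Math. Program.*
- Leblond, R., Pedregosa, F., Lacoste-Julien, S. (2017). ASAGA: asynchronous parallel SAGA. *AISTATS*.
- Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., Jordan, M. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*
- Mishchenko, K., Richtárik, P. (2019). A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Pedregosa, F., Fatras, K., Casotto, M. (2019). Proximal splitting meets variance reduction. *AISTATS*. arXiv:1806.07294.
- Pedregosa, F., Leblond, R., Lacoste-Julien, S. (2017). Breaking the nonsmooth barrier: a scalable parallel method for composite optimization. *NeurIPS*.
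- Salim, A., Condat, L., Mishchenko, K., Richtárik, P. (2022). Dualize, split, randomize: toward fast nonsmooth optimization algorithms. *J. Optim. Theory Appl.*
- Song, C., Jiang, Y., Ma, Y. (2020). Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*.
- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhou, K., Shang, F., Cheng, J. (2018). A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*.
- Zhou, K., So, A. M.-C., Cheng, J. (2021). Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292.

---

# Supplementary material

**Outline.** Appendix A collects standard facts. Appendix B proves Theorems 1–4, and Appendix C proves Theorem 5.

## Appendix A. Basic properties

**(P1)** We have $z=\operatorname{prox}^{D^{-1}}_{\gamma\varphi}(y)$ if and only if $D^{-1}(y-z)/\gamma\in\partial\varphi(z)$. This map is nonexpansive in $\|\cdot\|_{D^{-1}}$.

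**(P2)** If $\varphi$ is convex and $\Lambda$-smooth, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$ is at most $2\Lambda B_\varphi(x,y)$, and also at most $\Lambda\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle$ (Nesterov, 2004, Theorem 2.1.5).

**(P3)** Averaging $B_{f_i}(x,y)\le\frac L2\|P_i(x-y)\|^2$ over $i$ gives $B_f(x,y)\le\frac L2\|x-y\|_{D^{-1}}^2\le\frac L2\|x-y\|^2$.

**(P4)** Let $Q\in\{I,D^{-1}\}$, $\eta\le1/L$ and $x^+=\operatorname{prox}^Q_{\eta\varphi}(y-\eta Q^{-1}\nabla f(y))$, with $\varphi$ proper, closed and convex. By (P3) and Beck and Teboulle (2009, Lemma 2.3), for all $x$,
$$(f+\varphi)(x^+)+\tfrac1{2\eta}\|x^+-x\|_Q^2\le(f+\varphi)(x)+\tfrac1{2\eta}\|y-x\|_Q^2 .$$

**(P5)** If $a^i=P_ia^i$ for all $i$, expanding the square gives (PFC, Lemma 3)
$$\mathbf E\|a^i-P_iD\,\mathbf Ea^i\|^2=\mathbf E\|a^i\|^2-\|\mathbf Ea^i\|_D^2 .$$
In particular, $\|\mathbf Ea^i\|_D^2\le\mathbf E\|a^i\|^2$.

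## Appendix B. Iteration complexity analysis

Define the nonnegative convex functions
$$\begin{gathered}F(x)=B_f(x,x^\star),\qquad G(x)=g(x)-g(x^\star)-\langle s^\star,x-x^\star\rangle,\\ H(x)=h(x)-h(x^\star)-\langle u^\star,x-x^\star\rangle .\end{gathered}$$
By Assumption 2, $\mathcal P-\mathcal P^\star=F+G+H$. Each iterate takes finitely many values, so integrability is not an issue.

### B.1 Preliminaries

Both algorithms make steps of the following form. Given $y$, $b$ and vectors $v^i=P_iv^i$, set
$$\begin{gathered}z=\operatorname{prox}^{D^{-1}}_{\gamma h}(y-\gamma Db),\qquad x^i=\operatorname{prox}^{D^{-1}}_{\gamma g}(2z-y-\gamma v^i),\\ \Delta=P_i(x^i-z),\qquad y'=y+\Delta .\end{gathered}$$
By (P1), $u_z:=D^{-1}(y-z)/\gamma-b\in\partial h(z)$. Define the *virtual point*
$$\hat x=z+D\,\mathbf E\Delta .$$
Its block $B$ is the mean of $x^i_B$ over the indices $i$ with $B\in T_i$. It is never computed.

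**Lemma 1 (One step).** *For every $x\in\operatorname{dom}g$,*
$$\begin{aligned}&2\gamma\big[\langle\mathbf Ev^i+b+u_z,\,z-x\rangle+g(\hat x)-g(x)\big]\\&\qquad\le\|y-x\|^2-\mathbf E\|y'-x\|^2-\mathbf E\|\Delta\|^2-2\gamma\,\mathbf E\langle v^i,\Delta\rangle .\end{aligned}$$

*Proof.* For $B\in T_i$, (P1) gives $(z-y-\gamma v^i-\Delta)_B\in\gamma d_B\,\partial g_B(x^i_B)$. Hence
$$\begin{aligned}
\gamma\sum_{B\in T_i}d_B\big(g_B(x_B^i)-g_B(x_B)\big)&\le\langle z-y-\gamma v^i-\Delta,\ P_i(z-x)+\Delta\rangle\\
&=-\langle y-z,P_i(z-x)\rangle-\gamma\langle v^i,z-x+\Delta\rangle-\langle\Delta,y-x\rangle-\|\Delta\|^2 .
\end{aligned}$$
Apply $\mathbf E$. By Jensen's inequality in each block, the left side becomes at least $\gamma(g(\hat x)-g(x))$. The first term on the right becomes $-\gamma\langle b+u_z,z-x\rangle$. Multiply by 2 and use $2\langle\Delta,y-x\rangle=\|y'-x\|^2-\|y-x\|^2-\|\Delta\|^2$. ∎

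We use two further identities. For any vector $u$,
$$\mathbf E\|y'-x-\gamma Du\|^2-\|y-x-\gamma Du\|^2=\mathbf E\|y'-x\|^2-\|y-x\|^2-2\gamma\langle u,\hat x-z\rangle .\tag{2}$$
Over consecutive steps $k=0,\dots,t-1$, the martingale $N_t=\sum_{k<t}(\Delta_k-\mathbf E\Delta_k)$ satisfies
$$\sigma_t:=D^{-1}\sum_{k<t}(\hat x_k-z_k)=y_t-y_0-N_t,\qquad\mathbb E\|N_t\|^2\le\sum_{k<t}\mathbb E\|\Delta_k\|^2 .\tag{3}$$
Lemma 1 controls $g$ at $\hat x_k$ and $h$ at $z_k$. By (3), the averages of these two sequences differ by only $O(1/t)$ once $y_t$ is bounded and the steps are square summable.

### B.2 Sparse VR-TOS: proofs of Theorems 1 and 2

Here $b=0$ and $\mathbf Ev^i=\nabla f(z_t)$. Put
$$\begin{gathered}M_t=\langle\nabla f(z_t)-\nabla f(x^\star),z_t-x^\star\rangle,\qquad U_t=\langle u_t-u^\star,z_t-x^\star\rangle,\\ A_t=\frac1n\sum_i\|\alpha_{i,t}-\nabla\psi_i(x^\star)\|^2 .\end{gathered}$$
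Convexity gives $M_t\ge F(z_t)$ and $U_t\ge H(z_t)$.

Let $e^i=v^i-P_iD\nabla f(x^\star)$. With $a^i=\alpha_{i,t}-\nabla\psi_i(x^\star)$,
$$e^i=\big(\nabla f_i(z_t)-\nabla f_i(x^\star)\big)-\big(a^i-P_iD\,\mathbf Ea^i\big).$$
By (P2) and (P5),
$$\mathbf E\|e^i\|^2\le2LM_t+2A_t .\tag{4}$$

**Lemma 2 (Lyapunov inequality).** *If $\gamma\le1/(3L)$, then $\mathbf EV_{t+1}\le V_t-C_t$, where*
$$C_t=\tfrac15\mathbf E\|\Delta_t\|^2+\tfrac\gamma6M_t+\tfrac{\gamma^2}2A_t+2\gamma U_t+2\gamma G(\hat x_t).$$
*In particular, $\mathbb EV_t+\sum_{k<t}\mathbb EC_k\le V_0$.*

*Proof.* Use Lemma 1 with $x=x^\star$ and (2) with $u=u^\star$. We have $\mathbf E\langle v^i-e^i,\Delta_t\rangle=\langle\nabla f(x^\star),\hat x_t-z_t\rangle$ and $\nabla f(x^\star)+u^\star=-s^\star$. Therefore
$$\mathbf E\|y_{t+1}-y^\star\|^2\le\|y_t-y^\star\|^2-\mathbf E\|\Delta_t\|^2-2\gamma\,\mathbf E\langle e^i,\Delta_t\rangle-2\gamma\big(M_t+U_t+G(\hat x_t)\big).$$
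By Young's inequality and (4),
$$-2\gamma\,\mathbf E\langle e^i,\Delta_t\rangle\le\tfrac45\mathbf E\|\Delta_t\|^2+\tfrac52\gamma^2(LM_t+A_t).$$
The memory update, (P2) and monotonicity of $\nabla\omega$ give $\mathbf EA_{t+1}\le(1-\frac qn)A_t+\frac qnLM_t$. Add $3\gamma^2n/q$ times this inequality. In the resulting bound on $\mathbf EV_{t+1}-V_t$, the coefficient of $A_t$ is $-\gamma^2/2$. That of $M_t$ is $-2\gamma+\frac{11}2\gamma^2L\le-\gamma/6$. ∎

**Proof of Theorem 2.** We have $\|z_t-x^\star\|^2\le M_t/\mu$ and, by (P2), $\|u_t-u^\star\|^2\le L_hU_t$. Since $y_t-y^\star=z_t-x^\star+\gamma D(u_t-u^\star)$, Cauchy–Schwarz gives
$$\|y_t-y^\star\|^2\le\Big(\sqrt{M_t/\mu}+\gamma d\sqrt{L_hU_t}\Big)^2\le\Big(\frac6{\gamma\mu}+\frac{\gamma d^2L_h}2\Big)\Big(\frac\gamma6M_t+2\gamma U_t\Big).$$
The memory part of $V_t$ equals $\frac{6n}q\cdot\frac{\gamma^2}2A_t$. Thus $V_t\le\tau C_t$, and Lemma 2 gives $\mathbb EV_t\le(1-1/\tau)^tV_0$. Finally, by (P1),
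$$\|z_t-x^\star\|^2\le d\|z_t-x^\star\|_{D^{-1}}^2\le d\|y_t-y^\star\|^2_{D^{-1}}\le dV_t.\qquad∎$$

**Proof of Theorem 1.** Let $\bar x_t$ be the mean of $\hat x_0,\dots,\hat x_{t-1}$, so that $\bar x_t-\bar z_t=D\sigma_t/t$.

*(a)* The function $G$ satisfies the inequality in (1) with constant $2\beta$. By convexity,
$$t\big(\mathcal P(\bar z_t)-\mathcal P^\star\big)\le\sum_{k<t}\big(F(z_k)+H(z_k)+G(\hat x_k)\big)+2\beta\|\sigma_t\|\le\frac6\gamma\sum_{k\ge0}C_k+2\beta\|\sigma_t\| .$$
The first term has expectation at most $6V_0/\gamma$. By (3), $\|\sigma_t\|\le\sqrt{V_t}+\sqrt{V_0}+\|N_t\|$.

Since $V_t$ is a nonnegative supermartingale, $\Pr(\sup_tV_t\ge a^2)\le V_0/a^2$ for all $a>0$. Integrating gives $\mathbb E\sup_t\sqrt{V_t}\le2\sqrt{V_0}$. Lemma 2 and (3) give $\mathbb E\|N_t\|^2\le5V_0$, so Doob's inequality gives $\mathbb E\sup_t\|N_t\|\le2\sqrt{5V_0}$. The claim follows from $2(3+2\sqrt5)<15$.

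*(b)* By (P3) and (P5), $B_f(\hat x_k,z_k)\le\frac L2\|\mathbf E\Delta_k\|_D^2\le\frac L2\mathbf E\|\Delta_k\|^2$. Combining this with convexity of $f$ and $z_k\in\partial h^*(u_k)$,
$$\begin{aligned}\mathcal L(\hat x_k,u)-\mathcal L(x,u_k)\le{}&\langle\nabla f(z_k)+u_k,z_k-x\rangle+g(\hat x_k)-g(x)\\&+\langle\nabla f(z_k)+u,\hat x_k-z_k\rangle+\tfrac L2\mathbf E\|\Delta_k\|^2 .\end{aligned}$$
Put $y=x+\gamma Du$. Lemma 1 and (2) give
$$\begin{aligned}2\gamma\big[\mathcal L(\hat x_k,u)-\mathcal L(x,u_k)\big]\le{}&\|y_k-y\|^2-\mathbf E\|y_{k+1}-y\|^2\\&-\tfrac23\mathbf E\|\Delta_k\|^2-2\gamma\,\mathbf E\langle v^i-P_iD\nabla f(z_k),\Delta_k\rangle .\end{aligned}$$
We have $v^i-P_iD\nabla f(z_k)=e^i-P_iD\,\mathbf Ee^i$. By Young's inequality, (P5) and (4), the second line is at most $3\gamma^2(LM_k+A_k)\le6C_k$. Summing and applying Jensen's inequality,
$$\mathbb E\big[\mathcal L(\bar x_t,u)-\mathcal L(x,\bar u_t)\big]\le\frac{\|y_0-y\|^2+6V_0}{2\gamma t}.\tag{5}$$

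It remains to replace $\bar x_t$ by the computable point $x_t^{\rm out}$. By Lemma 2 and (3),
$$\mathbb E\|y_t-y^\star-N_t\|^2\le6\,\mathbb E\big[\|y_t-y^\star\|^2+\tfrac15\|N_t\|^2\big]\le6V_0 .$$
Hence $\mathbb E\|\sigma_t\|^2\le(\sqrt6+1)^2V_0\le12V_0$. For $t\ge d$ we have $\eta\le1/L$, and (P4) gives
$$(f+g)(x_t^{\rm out})+\frac{\|x_t^{\rm out}-\bar x_t\|^2}{2\eta}\le(f+g)(\bar x_t)+\frac{d\|\sigma_t\|^2}{2\gamma t}.\tag{6}$$
Applying Young's inequality to $\langle x_t^{\rm out}-\bar x_t,u\rangle$, we obtain
$$\mathbb E\,\mathcal L(x_t^{\rm out},u)\le\mathbb E\,\mathcal L(\bar x_t,u)+\frac{d\,(12V_0+\gamma^2\|u\|^2)}{2\gamma t}.$$
Together with (5) and $d\ge1$, this proves (b).

*(c)* In the same way, (6) gives
$$\mathbb E\,\mathcal P(x_t^{\rm out})\le\mathbb E\,\mathcal P(\bar x_t)+\frac{d\,(12V_0+\gamma^2\beta_h^2)}{2\gamma t}.$$
We have $(F+G)(\bar x_t)\le\mathcal L(\bar x_t,u^\star)-\mathcal L(x^\star,\bar u_t)$, whose expectation is at most $7V_0/(2\gamma t)$ by (5). Since $H$ is $2\beta_h$-Lipschitz,
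$$H(\bar x_t)\le H(\bar z_t)+\frac{2\beta_hd\|\sigma_t\|}{t}\le H(\bar z_t)+\frac dt\Big(\frac{\|\sigma_t\|^2}{2\gamma}+2\gamma\beta_h^2\Big).$$
Lemma 2 gives $\mathbb EH(\bar z_t)\le V_0/(2\gamma t)$. These bounds add up to $\big((4+12d)V_0/\gamma+\frac52d\gamma\beta_h^2\big)/t$, which proves (c). ∎

### B.3 The accelerated method: proofs of Theorems 3 and 4

Consider one call $\mathrm{Stage}(y,w,\gamma,S)$ with $w\in\operatorname{dom}h$, and condition on its input. Let $y^+$ be the final value of $y$. Let $\bar z,\bar x$ be the means of $z,\hat x$ over all $nS$ steps, and let $N$ be the final value of the martingale in (3). Then
$$(\lambda+S)w^+=\lambda w+S\bar z,\qquad nS(\bar x-\bar z)=D(y^+-y-N).\tag{7}$$
In particular $w^+\in\operatorname{dom}h$. Write $\phi=f+h-(f+h)(x^\star)$.

**Lemma 3 (One stage).**
$$2\gamma n\,\mathbb E\big[(\lambda+S)\phi(w^+)-\lambda\phi(w)+S\big(g(\bar x)-g(x^\star)\big)\big]+\mathbb E\|y^+-x^\star\|^2+\tfrac12\mathbb E\|N\|^2\le\|y-x^\star\|^2 .$$

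*Proof.* In a step of round $s$ we have $\mathbf Ev^i+b=\nabla f(\tilde z)$ and $z-\tilde z=\lambda(\tilde z-w_{s-1})$. Hence
$$\begin{aligned}\langle\nabla f(\tilde z),z-x^\star\rangle&=\langle\nabla f(\tilde z),\tilde z-x^\star\rangle+\lambda\langle\nabla f(\tilde z),\tilde z-w_{s-1}\rangle\\&\ge(1+\lambda)f(\tilde z)-\lambda f(w_{s-1})-f(x^\star)+\lambda B_f(w_{s-1},\tilde z).\end{aligned}$$
By (P2) applied to each $f_i$, and $\lambda=2L\gamma$, the last term is at least $\gamma\,\mathbf E\|v^i\|^2$. Moreover,
$$\langle u_z,z-x^\star\rangle\ge h(z)-h(x^\star),\qquad-2\gamma\langle v^i,\Delta\rangle\le2\gamma^2\|v^i\|^2+\tfrac12\|\Delta\|^2 .$$
Insert these bounds in Lemma 1. The terms in $\|v^i\|^2$ cancel, so a step from $y_k$ to $y_{k+1}$ satisfies
$$\begin{aligned}&2\gamma\big[(1+\lambda)f(\tilde z)-\lambda f(w_{s-1})+h(z)+g(\hat x)-\mathcal P^\star\big]+\tfrac12\mathbf E\|\Delta_k\|^2\\&\qquad\le\|y_k-x^\star\|^2-\mathbf E\|y_{k+1}-x^\star\|^2 .\end{aligned}$$

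Sum over all steps, take expectations and use (3). The mean of $\tilde z$ over round $s$ is $w_s$. By Jensen's inequality, the sum of the brackets is at least $n$ times
$$\sum_{s=1}^Sf(w_s)+\lambda f(w_S)-\lambda f(w)+S\big(h(\bar z)+g(\bar x)-\mathcal P^\star\big).$$
Summing $(1+\lambda)w_s=\bar z_s+\lambda w_{s-1}$ over $s$ gives $\sum_sw_s+\lambda w_S=(\lambda+S)w^+$. By convexity and (7),
$$\sum_sf(w_s)+\lambda f(w_S)\ge(\lambda+S)f(w^+),\qquad Sh(\bar z)\ge(\lambda+S)h(w^+)-\lambda h(w).$$
The lemma follows. ∎

**Lemma 4.** *(i) Let $\tilde g\le g$ be convex and satisfy the inequality in (1), and put $\mathcal E=f+\tilde g+h-\mathcal P^\star$. Then*
$$(\lambda+S)\,\mathbb E\,\mathcal E(w^+)\le\lambda\mathcal E(w)+\frac{\|y-x^\star\|^2+2\gamma^2\beta^2}{\gamma n}.$$
*(ii) For arbitrary $g$, the function $W=F+H$ satisfies*
$$(\lambda+S)\,\mathbb EW(w^+)\le\lambda W(w)+\frac{\|y-x^\star+\gamma Ds^\star\|^2}{2\gamma n}.$$

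*Proof.* (i) By convexity and (7),
$$(\lambda+S)\tilde g(w^+)-\lambda\tilde g(w)\le S\tilde g(\bar z)\le Sg(\bar x)+\tfrac\beta n\|y^+-y-N\| .$$
By the triangle inequality and Young's inequality,
$$2\gamma\beta\|y^+-y-N\|\le\|y^+-x^\star\|^2+\|y-x^\star\|^2+\tfrac12\|N\|^2+4\gamma^2\beta^2 .$$
Combine these with Lemma 3 and divide by $2\gamma n$.

(ii) By the subgradient inequality and (7),
$$S\big(g(\bar x)-g(x^\star)\big)\ge\big\langle s^\star,(\lambda+S)(w^+-x^\star)-\lambda(w-x^\star)\big\rangle+\tfrac1n\langle Ds^\star,y^+-y-N\rangle .$$
We have $W=\phi+\langle s^\star,\cdot-x^\star\rangle$ and $\mathbb EN=0$. Completing the squares in Lemma 3 gives
$$2\gamma n\,\mathbb E\big[(\lambda+S)W(w^+)-\lambda W(w)\big]+\mathbb E\|y^+-x^\star+\gamma Ds^\star\|^2\le\|y-x^\star+\gamma Ds^\star\|^2.\qquad∎$$

**Proof of Theorem 3.** We prove the bound for $\mathcal E$ as in Lemma 4(i). The theorem is the case $\tilde g=g$. Put $a_1=LR^2/n$ and $a_2=R\beta/n$.

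*Initialization.* By (P4),
$$\phi(w^0)+\tfrac1{2\gamma_0}\|w^0-x^\star\|^2_{D^{-1}}\le\tfrac{R^2}{2\gamma_0}.$$
Also $\tilde g(w^0)-g(x^\star)\le\beta\|w^0-x^\star\|_{D^{-1}}$. Young's inequality and $\gamma_0\beta\le R$ give
$$\mathcal E(w^0)\le\frac{R^2}{2\gamma_0}+\frac{\gamma_0\beta^2}2\le\frac{R^2}{\gamma_0}\le n(a_1+a_2).$$

*Recursion.* In stage $j$ we have $\lambda\le2c_j$ and $\gamma_j\beta\le R$. If $\mathbb E\,\mathcal E(w^{j-1})\le X$ with $X\ge0$, then Lemma 4(i) gives
$$\mathbb E\,\mathcal E(w^j)\le\frac{2c_jX+3a_1/c_j+3a_2}{S_j}.\tag{8}$$

*Warm-up.* We claim that $\mathbb E\,\mathcal E(w^j)\le24\,n^{2^{-j}}(a_1+a_2)$ for $0\le j\le J$. This holds for $j=0$. If it holds for $j-1$, then each of $2c_jX$ and $3a_1/c_j+3a_2$ is at most $12\,n^{2^{-j}}(a_1+a_2)$, which proves it for $j$. Since $n^{2^{-J}}\le2$, we get $\mathbb E\,\mathcal E(w^J)\le48(a_1+a_2)$. This is the case $r=0$.

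*Doubling.* If the bound holds for $r-1$, then (8) gives
$$\mathbb E\,\mathcal E(w^{J+r})\le\frac{48}8\Big(\frac{4a_1}{4^r}+\frac{2a_2}{2^r}\Big)+\frac{12a_1}{4^r}+\frac{3a_2}{2^{r+1}}\le48\Big(\frac{a_1}{4^r}+\frac{a_2}{2^r}\Big).$$
The number of steps is $n(J+2^{r+2}-4)$. Accuracy $\varepsilon$ is reached for some $r$ with $2^r=O(1+\sqrt{a_1/\varepsilon}+a_2/\varepsilon)$. ∎

**Proof of Theorem 4.** Drop the stage index from $\gamma,K,S$. Note that $\gamma K=1/(\gamma\mu)=\sqrt{K/\mu}\le nS/12$.

*(a)* Suppose $\mathbb E\,\mathcal P(w^{j-1})-\mathcal P^\star\le X:=2^{1-j}\varepsilon_0$, so that $K=nL+\beta^2/X$. Strong convexity gives $\mathbb E\|w^{j-1}-x^\star\|^2\le2X/\mu$. By Lemma 4(i),
$$S\big(\mathbb E\,\mathcal P(w^j)-\mathcal P^\star\big)\le2L\gamma X+\frac{2X}{\gamma n\mu}+\frac{2\gamma\beta^2}{n}=\frac{2X}n\Big(\gamma K+\frac1{\gamma\mu}\Big)\le\frac{SX}2 .$$
Stage $j$ has at most $n+12\sqrt{nL/\mu}+12\beta\sqrt{2^{j-1}/(\mu\varepsilon_0)}$ steps. Sum over $j\le\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$.

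*(b)* Write $w=w^{j-1}$. Since $s^\star=-\nabla(f+h)(x^\star)$,
$$y^j-x^\star+\gamma Ds^\star=w-x^\star+\gamma D\big(\nabla F(w)+\nabla H(w)\big).$$
By (P5) and (P2),
$$\|D\nabla F(w)\|^2\le d\|\nabla F(w)\|_D^2\le2nLF(w),\qquad\|D\nabla H(w)\|^2\le2d^2L_hH(w).$$
Cauchy–Schwarz gives $\gamma^2\|D\nabla W(w)\|^2\le2\gamma^2KW(w)=2W(w)/\mu$. Also $\|w-x^\star\|^2\le2W(w)/\mu$. Hence $\|y^j-x^\star+\gamma Ds^\star\|^2\le8W(w)/\mu$. Lemma 4(ii) and $\lambda\le2\gamma K/n$ now give
$$S\,\mathbb EW(w^j)\le\Big(\frac{2\gamma K}{n}+\frac4{\gamma n\mu}\Big)\mathbb EW(w^{j-1})\le\frac S2\,\mathbb EW(w^{j-1}).$$
Conclude with $\frac\mu2\|x-x^\star\|^2\le W(x)\le\frac{L+L_h}2\|x-x^\star\|^2$. ∎

## Appendix C. Lower bounds

### C.1 A hidden chain

Fix $k\ge2$ and $0<\delta\le1/(13k)$. Draw a uniformly random orthonormal frame $a_1,\dots,a_k$ in $\mathbb R^{p'}$. In this appendix $x_j=\langle a_j,x\rangle$ and $\rho(x)=\sqrt{1+\|x\|^2}$. Define
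$$\ell_1=x_1-k^{-1/2},\qquad m_1=|\ell_1|,\qquad Q_1=\tfrac12\ell_1^2,$$
and for $2\le j\le k$,
$$\ell_j=x_j-x_{j-1},\qquad m_j=\max\{|\ell_j|,\delta\rho\},\qquad Q_j=\tfrac12(m_j-\delta\rho)^2+4\delta\rho^2 .$$
The threshold $\delta\rho$ grows with $\|x\|$, which is why no bound on the queries is needed. All $\ell_j$ vanish at the unit vector $x^\circ=k^{-1/2}\sum_ja_j$.

*Nonsmooth pieces.* Let $\Phi_{\rm odd}=(\sum_{j\text{ odd}}m_j^2)^{1/2}$, and define $\Phi_{\rm even}$ likewise. Both are convex, since the $m_j$ are convex and nonnegative. Within a parity class the vectors $\nabla\ell_j$ are orthogonal and have norm at most $\sqrt2$. Both functions are therefore Lipschitz with constant $\sqrt{2+k\delta^2}\le2$.

*Smooth pieces.* For $j\ge2$ we have $|\ell_j|\le2\rho$, so
$$\tfrac12\ell_j^2+2\delta\rho^2\le Q_j\le\tfrac12\ell_j^2+4\delta\rho^2 .\tag{9}$$
The gradient of $Q_j$ is locally Lipschitz. Its Hessian is $8\delta I$ where $|\ell_j|<\delta\rho$. Where $|\ell_j|>\delta\rho$ it is
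$$(\pm\nabla\ell_j-\delta\nabla\rho)(\pm\nabla\ell_j-\delta\nabla\rho)^\top-\delta(|\ell_j|-\delta\rho)\nabla^2\rho+8\delta I .$$
Since $\|\nabla\rho\|\le1$ and $0\preceq\nabla^2\rho\preceq I/\rho$, we get $0\preceq\nabla^2Q_j\preceq\nabla\ell_j\nabla\ell_j^\top+13\delta I$ almost everywhere. As $\sum_j\nabla\ell_j\nabla\ell_j^\top\preceq4I$, the sum of any subset of the $Q_j$ is convex and 5-smooth.

We use two kinds of oracle:

1. values and gradients of $Q=\sum_jQ_j$;
2. proximal points, and gradients when smooth, of an odd and an even function. These are positive multiples either of $\Phi_{\rm odd},\Phi_{\rm even}$ or of the sums of the odd and the even $Q_j$. A known nonnegative multiple of $\|x\|^2$ may be added to the even function.

Define a counter $\pi$, initially 0, that increases by one at each call to the function containing the index $\pi+1$. For the first kind, $\pi$ is at most the number of calls. For the second, it is at most twice the number of calls to the odd function.

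**Lemma 5.** *Fix $k,\delta$, an integer $N$ and $\zeta>0$. If $p'$ is large enough, then for every randomized algorithm making at most $N$ calls, with probability at least $1-\zeta$ the output $x$ satisfies $|x_j|\le\zeta\|x\|$ for all $j$ above the final value of $\pi$.*

*Proof.* Fix the algorithm's random seed. Run it against a truncated oracle, which first updates $\pi$ and then answers with $m_j$ replaced by $\delta\rho$ for all $j>\pi$.

In this run, the history up to any moment, including the current value of $\pi$, is determined by $a_1,\dots,a_\pi$. Given that history, each $a_j$ with $j>\pi$ is uniform on the unit sphere of their orthogonal complement. A point $x$ determined by the history thus satisfies $\mathbb E[x_j^2\mid\text{history}]\le\|x\|^2/(p'-k)$.

Let $\zeta'=\min\{\zeta,\delta/2\}$. Consider the event that $|x_j|\le\zeta'\|x\|$ for all $j>\pi$ at each of the following points:

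- every query, with $\pi$ taken before the call;
- every proximal answer, with $\pi$ taken after the call;
- the output.

By Markov's inequality and a union bound, this event fails with probability at most $(2N+1)k/(\zeta'^2(p'-k))$. This is at most $\zeta$ for large $p'$. We show that on this event the truncated answers are the true ones, so that the two runs coincide.

In a value or gradient call, every truncated index $j$ of the called function has $j-1$ above the old counter. Hence $|\ell_j|\le2\zeta'\|x\|<\delta\rho$ at the query, and the true and truncated functions agree near it.

In a proximal call, the called function contains indices of one parity only, so every truncated index $j$ has $j-1$ above the new counter. The two functions therefore agree at the truncated proximal point. The true function is at least the truncated one everywhere, so this is also the true proximal point. ∎

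**Lemma 6.** *Let either $\Psi=Q$ and $\epsilon=1/(16k^2)$, or*
$$\Psi=\Phi_{\rm odd}+\Phi_{\rm even}+\tfrac\nu2\|\cdot\|^2,\qquad\nu\in\{0,\tfrac1{4k}\},\qquad\epsilon=\tfrac1{4k}.$$
*Fix $N$, then take $\delta$ small enough and $p'$ large enough. Suppose an algorithm, with probability at least $1/2$, makes at most $N$ calls and ends with $\pi<k$. Then its output $x$ satisfies $\mathbb E\Psi(x)-\min\Psi\ge\epsilon/4$.*

*Moreover, minimizers of $Q$ have norm at most 2, and those of $\Phi_{\rm odd}+\Phi_{\rm even}$ have norm at most 1.*

*Proof.* We have $\sum_j\ell_j=x_k-k^{-1/2}$. If $|x_k|\le1/(2\sqrt k)$, then $\sum_j\ell_j^2\ge1/(4k^2)$, and so $\Psi(x)\ge2\epsilon$ in both cases. On the other hand, $\Psi(x^\circ)$ is at most $8k\delta$ in the first case and $2\delta\sqrt{2k}+1/(8k)$ in the second. For small $\delta$ it is at most $\epsilon$.

A point with error below $\epsilon$ therefore has $\Psi(x)<2\epsilon$, and hence $|x_k|>1/(2\sqrt k)$. It also has $\|x\|\le1/\delta$, because $\delta\rho\le\Psi(x)<1$. Apply Lemma 5 with $\zeta=\delta/(2\sqrt k)\le1/4$ to the algorithm stopped after $N$ calls. The error is at least $\epsilon$ with probability at least $1/4$.

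By (9), a minimizer of $Q$ satisfies $2\delta(k-1)\rho^2\le Q(x^\circ)=8\delta(k-1)$, so its norm is at most 2. The function $\Phi_{\rm odd}+\Phi_{\rm even}$ is at least a positive multiple of $\rho$, with equality at $x^\circ$. Its minimizers thus have $\rho\le\rho(x^\circ)$. ∎

### C.2 Proof of Theorem 5

The instances below are sums of independently drawn chains on disjoint sets of coordinates, so their errors add. When we study one chain, the others count as part of the algorithm's randomness. A lower bound on the average over frames holds for some fixed choice of frames. The letter $c$ denotes positive universal constants.

*The term $nLR^2/t^2$ in (a).* Take $g=h=\omega=0$, $k=\lfloor4t/n\rfloor+1\le5t/n$ and $R_0=R/(2\sqrt n)$. Give each index $i$ its own coordinates $x^{(i)}$ inside a block of $T_i$, and set
$$f_i(x)=\tfrac15LR_0^2\,Q(x^{(i)}/R_0).$$
Each $f_i$ is $L$-smooth, and $\|x^\star\|\le R$ by Lemma 6.

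At least $n/2$ indices receive at most $2t/n$ calls in expectation. Each of them receives at most $4t/n<k$ calls with probability at least $1/2$. By Lemma 6 the expected error is at least
$$\frac1n\cdot\frac n2\cdot\frac{LR_0^2}{5}\cdot\frac1{64k^2}\ge\frac{c\,nLR^2}{t^2}.$$

*The term $R\beta/t$ in (a).* Take $f=0$. On blocks with $\beta_B=0$ let $g_B=h_B=0$. On the other blocks take a chain of length $k_B=\lfloor8t/d_B\rfloor+1\le9t/d_B$, and set
$$g_B=\tfrac12\beta_BR_B\,\Phi_{\rm odd}(\cdot/R_B),\qquad h_B=\tfrac12\beta_BR_B\,\Phi_{\rm even}(\cdot/R_B),\qquad h=\sum_Bh_B,$$
with $R_B>0$ chosen below. Then $g_B$ is $\beta_B$-Lipschitz, and a call to $h$ amounts to one call to each $h_B$.

Fix $B$. By Markov's inequality, with probability at least $1/2$ there are at most $4t/d_B$ calls to $g_B$ and at most $4t$ calls to $h$. In that case $\pi<k_B$. Lemma 6 gives
$$\mathbb E\,\mathcal P(x^{\rm out})-\mathcal P^\star\ge\sum_B\frac{\beta_BR_B}{32k_B}.\tag{10}$$
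Choose $R_B=Rd_B\beta_B/\beta$. Then $\|x^\star\|^2\le\sum_BR_B^2=R^2$, and the right side of (10) is at least $cR\beta/t$. Using whichever of the two instances gives the larger bound proves (a).

*(b)* In the last construction add $\frac\mu2\|x\|^2$ to $h$, and choose $R_B=\beta_B/(8k_B\mu)$. After rescaling, each block with $\beta_B>0$ is the case $\nu=1/(4k_B)$ of Lemma 6. Thus (10) still holds, and its right side equals
$$\sum_B\frac{\beta_B^2}{256\,\mu k_B^2}\ge\frac{c\beta^2}{\mu t^2}.$$

*(c)* Take $f=0$ and a block $B$ with $d_B=d$. Let $k'=\lfloor8t/d\rfloor$, $k=2k'$ and $L'=(L_h-\mu)/5\ge L_h/10$. With one chain in this block, set
$$g=L'\sum_{j\text{ odd}}Q_j,\qquad h=L'\sum_{j\text{ even}}Q_j+\tfrac\mu2\|x\|^2 .$$
Then $h$ is $L_h$-smooth and $\mu$-strongly convex.

Let $\xi$ minimize the quadratic $\frac{L'}2\sum_j\ell_j^2+\frac\mu2\|x\|^2$. It lies in the span of the frame, and its coordinates solve
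$$\xi_{j-1}+\xi_{j+1}=(2+\mu/L')\,\xi_j\quad(1\le j\le k),\qquad\xi_0=k^{-1/2},\quad\xi_{k+1}=\xi_k .$$
Hence $\xi_j$ is a positive multiple of $\cosh(\theta(k+\frac12-j))$, where $\theta>0$ solves $2(\cosh\theta-1)=\mu/L'$. In particular $\theta^2\le10\mu/L_h$ and $\xi_{j+k'}\ge e^{-\theta k'}\xi_j$ for $j\le k'$. Therefore
$$\chi^2:=\sum_{k'<j\le k}\xi_j^2\ge\tfrac12e^{-2\theta k'}\|\xi\|^2 .$$
By (9) and strong convexity, $\frac\mu2\|x^\star-\xi\|^2\le4\delta kL'\rho(\xi)^2$. For small $\delta$, independently of $p'$, we thus have $\|x^\star-\xi\|\le\chi/4$. It follows that $0<\|x^\star\|\le2\|\xi\|$.

As before, with probability at least $1/2$ the method makes at most $8t$ calls to $g_B$ and $h$ and ends with $\pi\le k'$. Apply Lemma 5 to the stopped method with $\zeta=\chi/(4\sqrt k\,\|\xi\|)\le1/4$. With probability at least $1/4$, the output satisfies $|x^{\rm out}_j|\le\zeta\|x^{\rm out}\|$ for all $j>k'$.

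On this event $\|x^{\rm out}-\xi\|\ge\chi/2$. Indeed, either $\|x^{\rm out}\|>2\|\xi\|$, or the frame coordinates of $x^{\rm out}$ above $k'$ have total norm at most $\chi/2$. Hence $\|x^{\rm out}-x^\star\|\ge\chi/4$ on this event, and
$$\mathbb E\|x^{\rm out}-x^\star\|^2\ge\frac{\chi^2}{64}\ge\frac1{512}\exp\Big(-\frac{16t}{d}\sqrt{\frac{10\mu}{L_h}}\Big)\|x^\star\|^2.\qquad∎$$
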